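\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Qm}{Q_{\max}}
\newcommand{\eff}{\epsilon^{\mathrm{eff}}_i}
\newcommand{\TCE}{\mathrm{TCE}}

\title{PAC Guarantees for Cooperative Reinforcement Learning with Restricted Communication: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents exploring a common environment can pool their experience through a central learner, but the channels they use are noisy. \citet{RM} state a PAC bound on the total cost of exploration in this setting. We show that the bound is false in the generality claimed: in two examples satisfying all of its hypotheses, the cost is infinite. We give a short, self-contained proof of the bound, for the same algorithm and the same accuracy, under two further conditions. The variance parameter must also cover the optimal value function, and the accuracy parameters must be small relative to it. The examples show that neither condition can be dropped. For larger accuracy parameters the same proof applies, with larger sample sets and one extra term in the cost.
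\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning, Concurrent Exploration, Median of Means, PAC Bounds

\section{Introduction}

Several agents acting in the same Markov decision process (MDP) can learn faster than one. With perfect communication, this gain was studied in Probably Approximately Correct (PAC) terms by \citet{GB} and \citet{PP}. \citet{RM} considered agents that send noisy rewards to a central learner and receive noisy copies of its $Q$-function. Their algorithm builds on the median-of-means method of \citet{PPH}, and their main theorem bounds its Total Cost of Exploration (TCE) by a quantity linear in the number of states.

Their proof is the only one we know of. Besides textbook inequalities it uses eight lemmas, two of them quoted from \citet{PP}. It truncates the horizon, sorts visit counts into dyadic ranges, and splits time into residue classes to obtain Bernoulli trials. It also has a gap. A concentration inequality proved for a \emph{fixed} $Q$-function is applied to the learner's $Q$-functions, which are computed from the same samples. A union bound over the functions that occur in one run does not remove this dependence. In fact the statement itself is false, so it cannot be proved exactly as printed.

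This paper makes three contributions. \emph{(i)} We prove the stated bound under two added conditions, using one concentration lemma, a one-step inequality and a moment computation. \emph{(ii)} When the second condition fails, we obtain the stated accuracy with larger sample sets and an additive term in the TCE. \emph{(iii)} For each condition, we give a counterexample to the original statement in which the other condition holds.

The ingredients are known. \citet{LH} discuss the dependence problem above. Deriving optimism from concentration at $V^*$ alone appears in \citet{SL}. Absorbing the remaining error into a slightly larger contraction factor is the idea of \citet{AOM}, and discarding bonuses below the target accuracy resembles the clipping of \citet{SJ}. The moment computation is due to \citet{Kh}; discrete versions have been used in reinforcement learning by \citet{Peng} and \citet{LRCM}. Our additive term is analogous to the lower-order term in the single-agent discounted regret bound of \citet{ZZC}. Such terms were removed for time-inhomogeneous episodic problems by \citet{ZCLD}. No result of these papers is assumed below.

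\section{Model and definitions}

There are $N$ agents, each moving in its own copy of an MDP with $S$ states, $A$ actions, transition law $p$, rewards $R(s,a,s')\in[0,R_{\max}]$ and discount $\gamma<1$. Initial states are arbitrary. Put $\Qm=R_{\max}/(1-\gamma)$, and let $\Gamma\le S$ be the largest number of possible successors of a pair $x=(s,a)$. We write $P_x$ and $\Var_x$ for the mean and variance under $s'\sim p(\cdot|x)$. For a table $Q$, define
\[
V_Q(s)=\max_aQ(s,a),\qquad BQ(x)=P_x\big(R(x,\cdot)+\gamma V_Q\big).
\]
The optimal table satisfies $BQ^*=Q^*$, and $V^*=V_{Q^*}$.

At step $t\ge1$, agent $i$ plays $x_{t,i}=(s_{t,i},a_{t,i})$. It reports this pair, the next state and a noisy reward $\widetilde R$ to the learner. Let $\mathcal F_t$ be the whole history up to and including the choice of the actions at step $t$, and let $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The value of the agent's non-stationary policy and its loss are
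\[
V^{\widetilde\pi_i}(s_{t,i})=\E_t\sum_{j\ge0}\gamma^jR(x_{t+j,i},s_{t+j+1,i}),
\qquad \ell_{t,i}=V^*(s_{t,i})-V^{\widetilde\pi_i}(s_{t,i}).
\]
Given accuracies $\eff$, set $\epsilon_e^i(t)=(\ell_{t,i}-\eff)_+$ and $\TCE=\sum_{i,t}\epsilon_e^i(t)$. Thus $\ell_{t,i}\le\eff+\epsilon_e^i(t)$ for all $t$ and $i$, and a PAC guarantee is a bound on the TCE.

\section{Noise tolerant PAC exploration}

We recall the algorithm of \citet{RM}. Its parameters are $\epsilon_a>0$, $\epsilon_b\ge0$, and integers $k_m$ and $k=2^{L-1}k_m$.

\begin{enumerate}
\item The samples of each pair $x$ are ordered by time and then by agent. They are cut into $L$ consecutive blocks of sizes $k_m,2k_m,\dots,k$, and later samples are ignored. The \emph{sample set} $u(x)$ is the last completed block, and is initially empty.
\item A nonempty sample set $u$ is split into $k_m$ consecutive groups of equal size. Let $G_j(Q,u)$ be the average of $\widetilde R+\gamma V_Q(s')$ over group $j$, and let
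\[
F(Q,u)=\frac{\epsilon_b}{\sqrt{|u|}}+\operatorname{median}_j\,G_j(Q,u).
\]
Then $\widetilde BQ(x)$ is $F(Q,u(x))$ clipped to $[0,\Qm]$, or $\Qm$ if $u(x)$ is empty.
\item The learner first broadcasts $Q\equiv\Qm$. After each step in which a block is completed it makes an \emph{update}: it iterates $Q\gets\widetilde BQ$ until $\|Q-\widetilde BQ\|_\infty\le\epsilon_a$, and broadcasts $Q$.
\item After a broadcast, agent $i$ combines the copies received from the learner and from its neighbors into an estimate $Q+n^i$. It clips this to $[0,\Qm]$ and acts greedily until the next broadcast.
\end{enumerate}

The communication graph enters only through $n^i$. Write $Q_t$, $V_t=V_{Q_t}$, $u_t$ and $\widetilde B_t$ for the objects in use at step $t$. There are at most $SAL$ updates. Averages, medians and clipping are monotone, so $\widetilde B$ is monotone, and $\widetilde B(Q-z)\ge\widetilde BQ-\gamma z$ for constants $z\ge0$. Hence $\widetilde B$ is a contraction, the iteration stops, and at every step
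\begin{equation}\label{eq:res}
0\le Q_t\le\Qm,\qquad \|Q_t-\widetilde B_tQ_t\|_\infty\le\epsilon_a .
\end{equation}

\section{Exploration bounds under communication noise}

The first three assumptions come from \citet{RM}. Of their independence requirements we keep only the following conditional form.

\begin{assumption}\label{as:reward}
Given $\mathcal F_t$ and the step-$t$ samples of agents $1,\dots,i-1$, the state $s_{t+1,i}$ has law $p(\cdot|x_{t,i})$. Given also this state, the reward noise of agent $i$ has mean zero and variance at most $\sigma_R^2$.
\end{assumption}

\begin{assumption}\label{as:table}
At each broadcast, every entry of $n^i$ is the sum of a centered sub-Gaussian term with parameter $\sigma_c^i$ and a term of absolute value at most $\Delta Q_c^i$.
\end{assumption}

\begin{assumption}\label{as:par}
For $\epsilon_s>0$, $\delta\in(0,1)$ and a variance parameter $\sigma$, put $v=\sigma^2+\sigma_R^2$ and $\eta=(1-\gamma)\epsilon_s$. Then
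\[
\epsilon_b^2=4k_mv,\qquad k_m=\big\lceil5.6\ln\big(8NL(SA)^2/\delta\big)\big\rceil,\qquad k\ge4k_mv/\eta^2 .
\]
\end{assumption}

We use their accuracy throughout:
\begin{equation}\label{eq:eff}
\eff=\frac{2\epsilon_a+2(1+3\gamma)\nu_i}{1-\gamma}+3\epsilon_s,\qquad
\nu_i=\Delta Q_c^i+\sigma_c^if,\qquad f=\sqrt{2\ln\frac{24NL(SA)^3}{\delta}} .
\end{equation}

\paragraph{The original statement.} Raveh and Meir take $\sigma$ to be the least constant such that $\Var_x(R+\gamma V_Q)\le\sigma^2$ for every $x$ and every table $Q$ the learner can produce. They also assume
\begin{equation}\label{eq:side}
2\Big\lceil\frac1{1-\gamma}\ln\frac{\Qm}{\epsilon_s}\Big\rceil\ln\frac{2L}\delta<NSA .
\end{equation}
They assert that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\TCE=\widetilde O\left(\frac{SA}{1-\gamma}\Big(N(\Qm+\sqrt v)+\frac{v}{(1-\gamma)\epsilon_s}\Big)\right),
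\end{equation}
where $\widetilde O$ hides logarithmic factors, including $k_m$ and $L$.

\paragraph{The corrected statement.} We do not need \eqref{eq:side}, or any variance bound for the learner's tables. Instead, define
\[
w=\max\Big\{v,\ 60(\Gamma-1)\Qm\Big(\epsilon_s+\frac{\epsilon_a}{1-\gamma}\Big)\Big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reward}--\ref{as:par} hold, and suppose that
\[
\text{\emph{(a)}}\ \ \Var_x(R+\gamma V^*)\le\sigma^2\ \text{ for all }x,
\qquad\qquad
\text{\emph{(b)}}\ \ k\ge4k_mw/\eta^2 .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\TCE\le\frac{48\,SAL\ln(4/\delta)}{1-\gamma}\Big((N+k_m)\Qm+\frac{k_mw}{(1-\gamma)\epsilon_s}\Big).
\end{equation}
In particular, if $w=v$, then \emph{(b)} is already part of Assumption \ref{as:par} and \eqref{eq:claim} holds.
\end{theorem}

\noindent\textbf{Proof scheme.} The full proof is in Appendix \ref{app:main}. Concentration is needed only for the fixed table $Q^*$ and for the $\chi^2$ distance between empirical and true transitions. Cauchy--Schwarz then controls all tables at once. As a result, an upper bound $Y_t$ on $\sum_i\epsilon_e^i(t)$ satisfies
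\[
Y_t\le\E_t[C_t+\beta Y_{t+1}],
\]
where $\beta$ is slightly larger than $\gamma$ and $\sum_tC_t$ is bounded on every run. Summing this inequality bounds all moments of $\sum_tY_t$.

\medskip
Condition (a) always holds for $\sigma=\Qm/2$. We have $w=v$ for every deterministic MDP, and for any other MDP once $\epsilon_s+\epsilon_a/(1-\gamma)\le v/(60(\Gamma-1)\Qm)$. Outside this range, \eqref{eq:main} exceeds \eqref{eq:claim} by at most
\begin{equation}\label{eq:extra}
\widetilde O\Big(\frac{\Gamma SA\,\Qm}{(1-\gamma)^2}\Big(1+\frac{\epsilon_a}{\eta}\Big)\Big),
\end{equation}
which depends only logarithmically on $\epsilon_s$ when $\epsilon_a\le\eta$.

\section{Why the added conditions are needed}

Both examples have two actions and noiseless broadcasts. They satisfy Assumptions \ref{as:reward}--\ref{as:par}, with fully independent noise, as well as \eqref{eq:side}. The algorithm leaves ties unspecified, and we break them in favor of the first action. The proofs are in Appendix \ref{app:ex}.

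\subsection{The variance condition}

The learner's tables can have small variance merely because almost all successors of a pair are unvisited and have value $\Qm$. The bonus is then too small to ensure optimism.

\begin{theorem}\label{thm:ex1}
There are instances with arbitrarily small $\delta$, with the original definition of $\sigma$ and with $w=v$, in which $\TCE=\infty$ with probability at least $3/4$.
\end{theorem}

\subsection{The sample size condition}

Redefining $\sigma$ is not enough. When $k$ is much smaller than $\Gamma$, the successors stored for a pair can end up with higher estimated values than the other successors. The learner then overrates that pair forever.

\begin{theorem}\label{thm:ex2}
There are instances with arbitrarily small $\delta$ and $w/v=O(\log S)$ in which $\TCE=\infty$ with probability at least $3/4$. This holds both for the original definition of $\sigma$ and for $\sigma=\Qm/2$.
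\end{theorem}

Thus Theorem \ref{thm:main} becomes false if (b) is weakened by a factor of order $\log S$.

\section{Closing remarks}

The guarantee of \citet{RM} holds for their algorithm when $\sigma$ covers $V^*$ and $w=v$, and it can fail when either condition is removed. The proof needs no horizon truncation and no independence between time windows. We have not determined whether the term \eqref{eq:extra} is necessary when $w>v$ and $k$ satisfies (b).

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{AOM}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem[Guo and Brunskill(2015)]{GB}
Z.~Guo and E.~Brunskill. Concurrent PAC RL. In \emph{AAAI}, 2015.

\bibitem[Khasminskii(1959)]{Kh}
R.~Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory of Probability and Its Applications}, 4:309--318, 1959.

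\bibitem[Lattimore and Hutter(2012)]{LH}
T.~Lattimore and M.~Hutter. PAC bounds for discounted MDPs. arXiv:1202.3890, 2012.

\bibitem[Levy et~al.(2026)]{LRCM}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

\bibitem[Pazis and Parr(2016)]{PP}
J.~Pazis and R.~Parr. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. In \emph{AAAI}, 2016.

\bibitem[Pazis et~al.(2016)]{PPH}
J.~Pazis, R.~Parr, and J.~P. How. Improving PAC exploration using the median of means. In \emph{NIPS}, 2016.

\bibitem[Peng(2026)]{Peng}
Y.~Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.

\bibitem[Raveh and Meir(2019)]{RM}
O.~Raveh and R.~Meir. PAC guarantees for cooperative multi-agent reinforcement learning with restricted communication. arXiv:1905.09951, 2019.

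\bibitem[Simchowitz and Jamieson(2019)]{SJ}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}, 2019.

\bibitem[Strehl and Littman(2008)]{SL}
A.~L. Strehl and M.~L. Littman. An analysis of model-based interval estimation for Markov decision processes. \emph{Journal of Computer and System Sciences}, 74:1309--1331, 2008.

\bibitem[Zamir et~al.(2026)]{ZZC}
G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

\bibitem[Zhang et~al.(2024)]{ZCLD}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024.

\end{thebibliography}

\appendix

\section{PAC proofs}\label{app:main}

Throughout this appendix the hypotheses of Theorem \ref{thm:main} are in force. We may assume $\epsilon_a/(1-\gamma)\le\Qm$, since otherwise $\eff>\Qm$ and $\TCE=0$.

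\subsection{Concentration}

We use two elementary inequalities. Cantelli's inequality says that a centered variable with variance at most $\tau^2$ exceeds $2\tau$ with probability at most $1/5$. Next, suppose that each of $k_m$ events has probability at most $9/40$ given the outcomes of the earlier ones, and that $Z$ of them occur. Then $\E(31/9)^Z\le(31/20)^{k_m}$, so by Markov's inequality
\begin{equation}\label{eq:majority}
\Pr(Z\ge k_m/2)\le(279/400)^{k_m/2}\le e^{-k_m/5.6}.
\end{equation}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/4$, every completed block $u$ of every pair $x$ satisfies, with $g=|u|/k_m$,
\begin{align}
F(Q^*,u)&\ge Q^*(x),\label{eq:low}\\
F(Q,u)&\le BQ(x)+4\sqrt{\frac vg}+\gamma\sqrt{\frac{40(\Gamma-1)}{g}\Var_x(V_Q-V^*)}\quad\text{for all tables }Q.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
List the samples of $x$ in order. If the list is finite, extend it by independent noiseless samples. A pair is chosen before its outcome is drawn. So by Assumption \ref{as:reward}, each successor in the list has law $p(\cdot|x)$ given the earlier entries. Given also that successor, its reward noise is centered with variance at most $\sigma_R^2$.

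Each group occupies $g$ fixed positions of the list. For group $j$, let $\hat p$ be the empirical law of its successors, and put
\[
X=G_j(Q^*,u)-Q^*(x),\qquad \chi^2=\sum_{s':\,p(s'|x)>0}\frac{(\hat p(s')-p(s'|x))^2}{p(s'|x)} .
\]
Condition on the earlier groups. Then $X$ is an average of $g$ martingale differences, so it is centered, with variance at most $v/g$ by (a). The mean of $\chi^2$ is at most $(\Gamma-1)/g$. By the inequalities of Cantelli and Markov, each of the events
\[
\{X<-2\sqrt{v/g}\}\qquad\text{and}\qquad\{X>2\sqrt{v/g}\ \text{ or }\ \chi^2>40(\Gamma-1)/g\}
\]
has conditional probability at most $1/5+1/40=9/40$. Apply \eqref{eq:majority} to both events and all $SAL$ blocks. Except with probability $2SALe^{-k_m/5.6}\le\delta/4$, each event occurs in fewer than half of the groups of every block.

The bonus $\epsilon_b/\sqrt{|u|}$ equals $2\sqrt{v/g}$, so \eqref{eq:low} follows. By Cauchy--Schwarz, for all $Q$ simultaneously,
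\[
G_j(Q,u)-BQ(x)=X+\gamma\sum_{s'}\big(\hat p(s')-p(s'|x)\big)(V_Q-V^*)(s')\le X+\gamma\sqrt{\chi^2\Var_x(V_Q-V^*)} .
\]
Taking the median gives \eqref{eq:up}.
\end{proof}

Let $\mathcal E_t\in\mathcal F_t$ be the event that all blocks completed before step $t$ satisfy \eqref{eq:low} and \eqref{eq:up}, and that all broadcasts before step $t$ satisfy $\|n^i\|_\infty\le\nu_i$ for every $i$. There are at most $1+SAL$ broadcasts, each with $NSA$ noise entries. By Assumption \ref{as:table}, an entry violates its bound with probability at most $2e^{-f^2/2}=\delta/(12NL(SA)^3)$. Hence
\begin{equation}\label{eq:good}
\Pr\Big(\bigcap_t\mathcal E_t\Big)\ge1-\frac\delta4-\frac\delta6\ge1-\frac\delta2 .
\end{equation}

\subsection{Sample complexity bound}

Define
\[
W_t=V_t-V^*+\frac{\epsilon_a}{1-\gamma},\qquad \theta=\frac{\eta}{6(\eta+\epsilon_a)},\qquad \beta=\gamma+\gamma\theta(1-\gamma).
\]
Then $\theta\le1/6$ and $1-\beta=(1-\gamma)(1-\gamma\theta)\ge\frac56(1-\gamma)$. We charge a visit to a pair whose sample set has size $n$ the amount $c(n)$, where
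\[
c(0)=2\Qm,\qquad c(n)=\min\Big\{2\Qm,\frac{10k_mw}{n\eta}\Big\}\ \ (0<n<k),\qquad c(k)=0 .
\]

\begin{lemma}\label{lem:step}
On $\mathcal E_t$ we have $0\le W_t\le2\Qm$. Moreover, for every agent $i$, with $s=s_{t,i}$, $x=x_{t,i}$ and $n=|u_t(x)|$,
\begin{equation}\label{eq:step}
W_t(s)+V^*(s)-Q^*(x)\le(1-\beta)\eff+c(n)+\beta P_xW_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=\|(Q^*-Q_t)_+\|_\infty$. By \eqref{eq:res} and \eqref{eq:low},
\[
Q_t\ge\widetilde B_t(Q^*-z)-\epsilon_a\ge Q^*-\gamma z-\epsilon_a .
\]
So $z\le\epsilon_a/(1-\gamma)$, which gives $W_t\ge0$. Both $W_t$ and the left side of \eqref{eq:step} are at most $\Qm+\epsilon_a/(1-\gamma)\le2\Qm$. This proves \eqref{eq:step} when $c(n)=2\Qm$.

Otherwise $n>0$. Put $g=n/k_m$ and $b=2\sqrt{w/g}$. The agent is greedy for a table within $\nu_i$ of $Q_t$, so $V_t(s)\le Q_t(x)+2\nu_i$. Bound $Q_t(x)$ by \eqref{eq:res} and \eqref{eq:up}; clipping does no harm, because the right side of \eqref{eq:up} is nonnegative. Since
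\[
BQ_t(x)=Q^*(x)+\gamma P_xW_t-\frac{\gamma\epsilon_a}{1-\gamma},\qquad
\Var_x(V_t-V^*)\le P_x(W_t^2)\le2\Qm P_xW_t,
\]
the left side of \eqref{eq:step} is at most
\[
2\nu_i+2\epsilon_a+2b+\gamma P_xW_t+\gamma\sqrt{80(\Gamma-1)\Qm P_xW_t/g}\,.
\]
By the AM--GM inequality and the definitions of $w$ and $\theta$, the square root is at most
\[
\theta(1-\gamma)P_xW_t+\frac{20(\Gamma-1)\Qm}{g\,\theta(1-\gamma)}\le\theta(1-\gamma)P_xW_t+\frac{b^2}{2\eta}.
\]
Next,
\[
2b+\frac{b^2}{2\eta}\le\frac52\max\Big\{\eta,\frac{b^2}\eta\Big\}\le\frac52\eta+c(n),
\]
because $c(n)=5b^2/(2\eta)$ if $n<k$, and $b\le\eta$ if $n=k$, by (b). The left side of \eqref{eq:step} is therefore at most $2\nu_i+2\epsilon_a+\frac52\eta+c(n)+\beta P_xW_t$. Finally,
\[
(1-\beta)\eff=(1-\gamma\theta)\big(2(1+3\gamma)\nu_i+2\epsilon_a+3\eta\big)\ge2\nu_i+2\epsilon_a+\tfrac52\eta,
\]
since $(1-\gamma/6)(1+3\gamma)\ge1$ and $\theta(2\epsilon_a+3\eta)\le\eta/2$.
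\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The recursion.} The Bellman equation gives
\[
\ell_{t,i}=V^*(s_{t,i})-Q^*(x_{t,i})+\gamma\E_t\ell_{t+1,i},
\]
and iterating shows that $\ell_{t,i}\ge0$. Write $c_{t,i}=c(|u_t(x_{t,i})|)$. Since $\gamma\le\beta$, Lemma \ref{lem:step} shows that on $\mathcal E_t$
\begin{equation}\label{eq:rec}
\ell_{t,i}+W_t(s_{t,i})-\eff\le c_{t,i}+\beta\,\E_t\big[\ell_{t+1,i}+W_t(s_{t+1,i})-\eff\big].
\end{equation}
Let $U_t$ indicate an update at the end of step $t$, and set
\[
Y_{t,i}=\mathbf 1_{\mathcal E_t}\big(\ell_{t,i}+W_t(s_{t,i})-\eff\big)_+,\qquad
Y_t=\sum_iY_{t,i},\qquad C_t=\sum_i(c_{t,i}+\Qm U_t).
\]
The bracket in \eqref{eq:rec} is always at most $V_t(s_{t+1,i})\le\Qm$. If $\mathcal E_t$ holds and $U_t=0$, then $W_{t+1}=W_t$ and $\mathcal E_{t+1}$ holds, so the bracket is at most $Y_{t+1,i}$. Taking positive parts and summing over the agents gives
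\begin{equation}\label{eq:Y}
Y_t\le\E_t[C_t+\beta Y_{t+1}].
\end{equation}
This also holds off $\mathcal E_t$, where $Y_t=0$.

\emph{Counting.} A pair is played at most $k_m+N$ times while its sample set is empty. It is played at most $2n+N$ times while the set has size $n\in(0,k)$, at a total charge of at most $20k_mw/\eta+2N\Qm$. Also $\sum_tU_t\le SAL$. So on every run
\[
\sum_tC_t\le K:=20\,SAL\big((N+k_m)\Qm+k_mw/\eta\big).
\]
As $Y_t$ is uniformly bounded, iterating \eqref{eq:Y} gives $Y_t\le\sum_{j\ge0}\beta^j\E_tC_{t+j}$. Therefore
\begin{equation}\label{eq:tail}
\E_t\sum_{r\ge t}Y_r\le\Lambda:=\frac K{1-\beta}\qquad\text{for every }t .
\end{equation}

\emph{Moments.} Let $T=\sum_tY_t$. Summing out the indices from last to first with \eqref{eq:tail},
\[
\E T^d\le d!\sum_{t_1\le\dots\le t_d}\E[Y_{t_1}\cdots Y_{t_d}]\le d!\,\Lambda^d\qquad(d\ge1).
\]
Hence $\E e^{T/(2\Lambda)}\le2$, and $T\le2\Lambda\ln(4/\delta)$ except with probability $\delta/2$. On the event in \eqref{eq:good} we have $\TCE\le T$, because $W_t\ge0$. Since $\Lambda\le6K/(5(1-\gamma))$, this proves \eqref{eq:main}.
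\end{proof}

\begin{remark}
Conditions (a) and (b) serve only to close the gap described in the introduction. Suppose one grants, as the original proof does, that its fixed-$Q$ estimates apply to every $Q_t$. They give $Q_t\ge Q^*-\epsilon_a/(1-\gamma)$, and \eqref{eq:up} for $Q_t$ without its last term. This subsection then goes through with $v$ in place of $w$, and yields \eqref{eq:claim} with no added condition.
\end{remark}

\section{Counterexample proofs}\label{app:ex}

In both examples $A=2$, $R_{\max}=1$ and $n^i=0$. We take $\nu_i=0$; any sufficiently small positive value works as well.

The original $\sigma$ depends on the algorithm, which depends on $\sigma$ only through $v$. We therefore fix $v$ first and then set $\sigma_R^2=v-\sigma^2$, checking that this bounds the variance of the reward noise. Likewise we fix $k_m$ first and set $\delta=8NL(SA)^2e^{-k_m/5.6}$, so that the formula for $k_m$ in Assumption \ref{as:par} holds.

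\subsection{Proof of Theorem \ref{thm:ex1}}

\emph{The instance.} For a large integer $m$, let
\[
\gamma=\tfrac12,\quad v=10^{-4},\quad k_m=m,\quad \epsilon_a=\epsilon_s=m^{-2},\quad N=m+1,\quad M=10^4N .
\]
Let $k/m$ be the least power of two that is at least $4v/\eta^2$. Here $\Qm=2$, and every bonus is at most $0.02$. There is no reward noise.

There are $M$ absorbing states. One eighth of them pay $1$ at each step, under either action. The others, called \emph{poor}, pay $0$. At a further state $o$, action 1 pays $0$ and leads to a uniformly random absorbing state, while action 2 pays $1/32$ and stays at $o$. Agents $1,\dots,m$ start at $o$. Agent $N$ starts on a deterministic path of $2m+1$ states with zero rewards, and reaches $o$ at step $2m+2$.

\emph{The hypotheses.} Only $(o,1)$ has a random outcome. On every run at most $N$ absorbing states are visited, and $\gamma V_Q=1$ on all the others, for every table the learner produces. Thus $\sigma^2\le N/M=v$. Since $N,S=\Theta(m)$ and $L=O(\log m)$, we have $\delta\to0$, and for large $m$ both \eqref{eq:side} and $w=v$ hold.

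\emph{The run.} At step 1 the first $m$ agents play $(o,1)$ and complete its first block. By Markov's inequality, with probability at least $3/4$ more than half of them reach poor states. Assume that they do.

At a poor state $y$, an action with a nonempty sample set has value at most $1.02+\epsilon_a<2$. An agent there therefore plays an action with an empty sample set whenever there is one. So at each poor state reached, both sample sets are nonempty after step $2m+1$. From then on $V_t(y)\le0.02+\epsilon_a+V_t(y)/2$, that is, $V_t(y)\le0.04+2\epsilon_a$. As long as $u(o,1)$ is unchanged, taking the median gives
\[
Q_t(o,1)\le0.04+2\epsilon_a .
\]
On the other hand $Q_t(o,2)\ge1/32+Q_t(o,2)/2-\epsilon_a$, so $Q_t(o,2)\ge1/16-2\epsilon_a$. For large $m$, agent $N$ therefore plays action 2 forever, and $u(o,1)$ never changes. Its value is $1/16$, whereas $V^*(o)\ge1/8$ and $\eff=7m^{-2}$. Hence $\TCE=\infty$. \qed

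\subsection{Proof of Theorem \ref{thm:ex2}}

\emph{The instance.} For a large integer $h$, let
\[
\gamma=0.999,\quad \epsilon_a=10^{-3},\quad \epsilon_s=100,\quad g=2^h,\quad k_m=100h,\quad k=gk_m,\quad v=g/400 .
\]
Then $\Qm=1000$, $\eff=302$ and $k=4k_mv/\eta^2$. The bonus is $0.1$ for a block of size $k$, and more than $0.14$ for smaller blocks. Let $J=2k-k_m$ be the number of samples needed to complete all blocks of a pair. Put $M=10^6J$, $N=J+M$ and $q=1/(8NJ)$.

The states are a root $o$ and $M$ leaves. Both actions at $o$ pay $0$ and lead to a uniformly random leaf. At a leaf, action 2 pays $0$ and leads to $o$. Action 1 stays at the leaf and pays $0.91$, except that with probability $q$ it \emph{slips} to $o$ and pays $1$.

Agents $1,\dots,J$, the \emph{visitors}, start at $o$ and have no reward noise. The other $M$ agents, the \emph{residents}, start one at each leaf. Their noise terms are independent. Each equals $0.02(5g-1)$, a \emph{spike}, with probability $1/(5g)$, and equals $-0.02$ otherwise.

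\emph{The hypotheses.} The noise is centered, with variance at most $g/500$. Under either definition $\sigma\le500$, so $v-\sigma^2\ge g/500$ for large $h$. Since $N,S,\Gamma=\Theta(h2^h)$ and $L=h+1$, we have $\delta\to0$ and $w/v=\Theta(h)=\Theta(\log S)$, and \eqref{eq:side} holds for large $h$.

\emph{The first $J$ steps.} Split each resident's noise terms at steps $J-k+1,\dots,J$ into $k_m$ consecutive groups of size $g$. Consider the event that nobody slips during the first $J$ steps, and that fewer than half of each resident's groups contain a spike. A group contains a spike with probability at most $1/5$. By \eqref{eq:majority}, the event has probability at least $7/8-Me^{-k_m/5.6}$, which exceeds $3/4$ for large $h$. It belongs to $\mathcal F_{J+1}$, and we assume that it occurs.

At step 1 the visitors complete all blocks of $(o,1)$. Call the leaves they reach \emph{marked}. These form a fraction at most $10^{-6}$ of the leaves, and they include every successor stored in $u(o,1)$.

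At a leaf $y$, the entry $Q(y,1)$ stays equal to $\Qm$ as long as, in each completed block, all successors are $y$ and the median of the group reward averages plus the bonus is at least $1$. While this is so, every agent at $y$ plays action 1. There are three cases.
\begin{itemize}
\item For a block smaller than $k$, the sum is at least $0.89+0.14>1$.
\item At a marked leaf, a visitor's sample separates any two samples of the resident. In the last block, each group therefore has average reward at least $0.90$, and the sum is at least $1$.
\item At an unmarked leaf, the last block is completed only at the end of step $J$. Most of its groups have no spike, so the sum is $0.89+0.1=0.99$.
\end{itemize}
By induction, all agents at leaves play action 1 through step $J$, and every $u(y,1)$ is then final.

\emph{Later steps.} Let $t>J$. Marked leaves have $V_t=1000$, so $V_t(o)\ge Q_t(o,1)\ge999$. Every bonus exceeds $0.02+\epsilon_a$, so $Q_t(y,2)\ge\gamma V_t(o)>998$ at every leaf. At an unmarked leaf,
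\[
Q_t(y,1)\le0.991+\gamma V_t(y).
\]
If action 1 were greedy there, this would give $V_t(y)\le991$, a contradiction. Agents at unmarked leaves therefore always play action 2.

An agent at $o$ now earns nothing until it reaches a marked leaf, which happens within $j$ steps with probability at most $10^{-6}j$. Its value is at most $10^{-6}\sum_jj\gamma^j\le1$. Always playing action 1 shows that
\[
V^*(o)\ge\frac{0.91\,\gamma}{1-\gamma+q}>900 .
\]
Each visit to $o$ thus adds more than $899-302$ to the TCE. From a leaf, each step leads to $o$ with probability at least $q$, so almost surely there are infinitely many such visits. Hence $\TCE=\infty$. \qed

\end{document}
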